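# BlameCode: Near-Optimal Verification and Reward Design with Few Shared Verdicts

Claude

*Autonomous unpublished manuscript*

## Abstract

A principal who needs $n$ services to work can design both their verification and their pay. We determine the minimum bonus commitment over all verification technologies with $m$ verdicts, $2\le m\le n$, up to factors polylogarithmic in $n$. Services are identical and risk neutral, effort is binary with cost $c$, and payments are nonnegative. The expected fraction of shirkers must be at most $\delta\le1/4$ in every $\varepsilon$-approximate coarse correlated equilibrium. With $L=\log(1+c\delta/\varepsilon)$, the minimum is

$$c\,n^{1+2/m}+\frac{c\,n^2}{mL},$$

plus $cn^2/\sqrt L$ when $m=3$. At zero tolerance, a third verdict lowers the exponent from $2$ to $5/3$, and $O(\log n)$ verdicts give linear commitment. At any inverse-polynomial tolerance, with $\delta$ and $m$ fixed, every technology needs nearly quadratic commitment. For $m\ge4$ and $L\le\sqrt{n/m}$, our bounds match up to absolute constants. The upper bounds come from BlameCode, which selects one shirker and encodes its identity in a noisy verdict. The lower bounds apply the divergence theorem to an equilibrium certificate. They cover every mechanism whose expected payment vectors span at most $m-1$ affine dimensions.

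## 1 Introduction

When many services are paid on one shared verdict, each has little influence on its own pay. Ruling out shirking equilibria then requires large bonuses (Winter, 2004). StructPay (Anonymous, 2026) lowers this commitment by redesigning the workflow behind a success-or-failure verdict, and requires reliability in every approximate coarse correlated equilibrium (CCE). Even its fully separated workflow commits an amount quadratic in the team size. This raises two problems.

**Problem 1: the limit of verification design.** Cutting a chain is one way to change how effort determines the verdict. A principal could use any map from efforts to verdicts, and could distinguish a few kinds of failure. How small can the commitment become?

**Problem 2: the cost of imperfect play.** Cheap contracts often work by a long chain of deductions: one service must work, so a second must, and so on. Learning agents satisfy incentive constraints only approximately. Can a well-designed technology keep the savings for such agents?

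We answer both problems with one law, for identical services with binary effort. Our contributions are:

- **A commitment law over all technologies.** We find the minimum commitment up to polylogarithmic factors for every $2\le m\le n$, every tolerance and every $\delta\le1/4$ (Theorem 1).
- **A barrier for approximate play.** Every $m$-verdict mechanism needs commitment $\Omega(cn^2/(mL))$. This is tight up to absolute constants when $m\ge4$ and $L\le\sqrt{n/m}$ (Theorem 2).
- **A price of correlated mistakes.** For fixed $m\ge4$, $\delta=1/4$ and $\varepsilon=c/(3n)$, commitment $O(cn^{1+2/m})$ protects against independent mistakes. Protection against correlated mistakes costs $\Theta(cn^2/\log n)$ (Theorems 2 and 3).

## 2 Related work

**Team incentives and technology.** Holmström (1982) studies team moral hazard, and Winter (2004) studies full effort as the unique equilibrium. Hatakeyama (2026) jointly designs a success technology and bonuses for that objective. StructPay proves the law $\Theta(\varepsilon n^3/(\delta s))$ for a homogeneous chain cut into $s$ modules, when $\varepsilon\ge c\delta$ and $\delta\le1/4$. We adopt its commitment objective and equilibrium criterion, and remove its restrictions to chains and two verdicts.

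**Limited monitoring.** Li and Yang (2020) design monitoring with finitely many performance categories. Halac, Kremer and Winter (2024) partition agents into a limited number of monitored teams. The closest model is that of Cusumano, Gan and Pieroth, a working paper that we describe from memory. Their principal monitors flexibly with few messages and implements work uniquely. Two messages lead to two competing sub-teams. With more messages, she extracts the full surplus from a team whose size is exponential in the number of messages. So the value of coding agents into messages is already known. Our question concerns the largest payout over all verdicts and the worst approximate CCE. Whitmeyer and Zhao (2026) rank monitoring structures under such a payout cap, for implementing one target equilibrium. To our knowledge, neither term of our law was known for general $m$.

**Learning and influence.** Dütting et al. (2025) obtain guarantees in every CCE for a given submodular technology. Wu, Xu and Yao (2022) exhibit a dominance-solvable game on which standard learners are exponentially slow. Our barrier holds for every low-dimensional mechanism. Bounds on the number of pivotal players (Fudenberg, Levine and Pesendorfer, 1998; Al-Najjar and Smorodinsky, 2000) rely on noise or independent types. We assume neither.

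**Borrowed techniques.** Penalizing the first deviator follows Abreu and Matsushima (1992), and our payments use a quadratic score (Brier, 1950). The dual certificate follows Hart and Schmeidler (1989). We use outer parallel bodies as in Dudley (1974) and a cap-covering argument in the style of Bárány and Larman (1988). The nested hulls are related to convexified packing (Artstein et al., 2004). Volume arguments for learning dynamics appear in Cheung and Piliouras (2019).

## 3 Problem setup

Each of $n$ services works at cost $c>0$ or shirks at no cost. Let $S\subseteq[n]$ be the set of shirkers. An *$m$-verdict mechanism* consists of arbitrary distributions $P(\cdot\mid S)$ on $[m]$ and payments $w_i(o)\ge0$. Expected pay, utility and commitment are

$$W_i(S)=\sum_oP(o\mid S)w_i(o),\qquad W_i(S)-c\,\mathbf 1_{i\notin S},\qquad B=\max_o\sum_iw_i(o).$$

Any randomness that affects payments counts as part of the verdict.

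A distribution over $S$ is an *$\varepsilon$-CCE* if no service gains more than $\varepsilon$ in expectation by always working or always shirking. It is an *$\varepsilon$-Nash equilibrium* if it is also a product distribution. A mechanism is *reliable* if every $\varepsilon$-CCE has $\mathbb E|S|\le\delta n$. Let $\mathrm{OPT}$ be the infimum commitment of a reliable $m$-verdict mechanism.

Throughout, $0<\delta\le1/4$, logarithms are natural, and

$$R=c\delta/\varepsilon,\qquad L=\log(1+R).$$

Both are infinite when $\varepsilon=0$.

StructPay's workflows are two-verdict mechanisms. With uniform weights, their failure probability lies between $|S|/n$ and $2|S|/n$, so our lower bounds apply to them.

The lower bounds hold in a larger class. The *dimension* of a map $S\mapsto W(S)\in\mathbb R^n_+$ is the dimension of the affine hull of its image. Its commitment is any $B\ge\max_S\sum_iW_i(S)$. An $m$-verdict mechanism has dimension at most $m-1$. So does any scheme whose payments are affine in $m-1$ real-valued performance metrics.

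## 4 BlameCode: Designing a verdict and its contract

Consider $N$ services and $m\ge3$ verdicts, and put $D=m-2$. The parameters are a scale $b>0$, an integer $1\le k\le N$, and labels $\xi_1,\dots,\xi_N\in[0,1]^D$. For labels we use the norm $\|\xi\|^2=D^{-1}\sum_o\xi_o^2$.

**Verification.** If nobody shirks, the verdict is *pass*. Otherwise the evaluator blames one $j\in S$, chosen with probability proportional to $\lambda_j=e^{-j/k}$. It then draws a verdict as follows.

| Verdict | Probability when $j$ is blamed | Payment to service $i$ |
|---|---|---|
| $o\in[D]$ | $\xi_{jo}/(4D)$ | $2b(1-\xi_{io})$ |
| pass | $(\lVert\xi_j\rVert^2+j/N)/4$ | $3b$ |
| fail | the remainder | $2b$ |

The commitment is $3bN$. When $j$ is blamed, the expected pay of $i$ is

$$2b+\frac b4\Big(\|\xi_i-\xi_j\|^2-\|\xi_i\|^2+\frac jN\Big).\tag{1}$$

A service therefore gains by passing the blame to a later service or to one with a distant label. Small $k$ concentrates the blame and makes incentives cheap. Large $k$ shortens the chain of deductions and tolerates more error.

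**Group audits.** When many verdicts are available, we split the services into $\gamma$ groups. One group is selected uniformly, its BlameCode is run, and its payments are multiplied by $\gamma$. The other groups are paid nothing.

## 5 The cost of reliability over all technologies

**Theorem 1 (Commitment law).** *Let $2\le m\le n$, $0<\delta\le1/4$ and $\varepsilon\ge0$. Put*

$$\Psi=n^{1+2/m}+\frac{n^2}{mL}+\mathbf 1_{\{m=3\}}\frac{n^2}{\sqrt L}.$$

*There is an absolute constant $C$ such that*

$$\frac{c\,\Psi}{C\log^C(2n)}\le\mathrm{OPT}\le C\,c\,\Psi\log(2n).$$

*The lower bound holds for every reliable mechanism of dimension at most $m-1$.*

**Where the two main terms come from.** A service that deduces it should work removes a cap from the convex set of payment vectors that remain possible. At per-service scale $b$, the cap has depth about $c/b$. An $(m-1)$-dimensional body admits about $(b/c)^{m/2}$ such removals, which gives the first term.

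For the second term, reliability yields a vector field whose divergence measures the total incentive to work. The field points into a cone, so the divergence theorem limits the incentive available at each scale. A positive tolerance leaves only about $L$ scales.

**Theorem 2 (Constant-factor regimes).** *Let $0<\delta\le1/4$. For $\varepsilon>0$ and $m\ge2$, every reliable mechanism of dimension at most $m-1$ has*

$$B\ge\frac{c\,n^2}{32\,m\log(1+128R)}.\tag{2}$$

*With absolute constants:*

1. *If $4\le m\le n$ and $L\le\sqrt{n/m}$, then $\mathrm{OPT}=\Theta(cn^2/(mL))$.*
2. *If $m=2$ and $\varepsilon\ge0$, then $\mathrm{OPT}=\Theta(n^2(c+\varepsilon/\delta))$.*

Part 2 shows that StructPay's fully separated workflow has the optimal order of bonus commitment among all two-verdict technologies.

**Theorem 3 (Independent mistakes).** *For $m\ge3$, some $m$-verdict mechanism with commitment $O(cn^{1+2/m})$ has both of the following properties.*

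1. *Iterated strict dominance leaves only full effort.*
2. *If $\varepsilon\le c\min\{\delta,1/(3n)\}$, every $\varepsilon$-Nash equilibrium has $\mathbb E|S|\le\delta n$.*

*For fixed $m$, every mechanism of dimension at most $m-1$ with the first property has commitment $\Omega(cn^{1+2/m})$.*

## 6 Consequences for design

**Exact play needs few verdicts.** At $\varepsilon=0$, Theorem 3 gives commitment $O(cn)$ with $O(\log n)$ verdicts. Theorem 1 shows that $\Omega(\log n/\log\log n)$ are necessary.

**Approximate play needs many.** If $L=O(\log n)$, inequality (2) shows that commitment $O(cn)$ requires $\Omega(n/\log n)$ verdicts. In StructPay's regime $\varepsilon\ge c\delta$, Theorem 2 gives $\mathrm{OPT}=\Theta(\varepsilon n^2/(m\delta))$ for all $2\le m\le n$.

**A longer horizon helps only logarithmically.** External regret $c\sqrt T$ over $T$ rounds corresponds to $\varepsilon=c/\sqrt T$. Fix $m$, $\delta$ and $\eta\in(0,1)$. By (2), reliability at that tolerance with commitment $cn^{2-\eta}$ requires $T=\exp(\Omega(n^\eta))$, whatever the technology.

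## 7 Scope and outlook

Outside the constant-factor regimes, a polylogarithmic gap remains. The law assumes identical services and binary effort. The constructions need an evaluator who can identify shirkers, and they charge nothing for evaluation. Limits on the evaluator or fees for it would leave the lower bounds valid.

The barrier concerns the worst approximate CCE, and a particular learning algorithm may do better. We do not determine the cost of making full effort the unique Nash equilibrium while allowing other correlated equilibria. Finally, the cost of the whole-task target $\Pr(S\ne\varnothing)\le\delta$ lies between our optima at $\delta$ and $\delta/n$.

## 8 Conclusion

Under exact play, a few additional verdicts remove most of the quadratic cost of reliable teamwork. Small correlated mistakes restore that cost for every technology with few verdicts. BlameCode, together with the additive workflow for two verdicts, is optimal up to polylogarithmic factors throughout this transition.

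## References

- D. Abreu and H. Matsushima. Virtual implementation in iteratively undominated strategies: complete information. *Econometrica*, 1992.
- N. Al-Najjar and R. Smorodinsky. Pivotal players and the characterization of influence. *J. Economic Theory*, 2000.
- Anonymous. StructPay: Joint workflow and reward design for reliable agent services. Under review, 2026.
- S. Artstein, V. Milman, S. Szarek and N. Tomczak-Jaegermann. On convexified packing and entropy duality. *GAFA*, 2004.
- I. Bárány and D. Larman. Convex bodies, economic cap coverings, random polytopes. *Mathematika*, 1988.
- G. Brier. Verification of forecasts expressed in terms of probability. *Monthly Weather Review*, 1950.
- Y. K. Cheung and G. Piliouras. Vortices instead of equilibria in minmax optimization. *COLT*, 2019.
- C. Cusumano, T. Gan and F. Pieroth. Misaligning incentives in teams. Working paper.
- R. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approximation Theory*, 1974.
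- P. Dütting, T. Ezra, M. Feldman and T. Kesselheim. Black-box lifting and robustness theorems for multi-agent contracts. arXiv:2511.19358, 2025.
- D. Fudenberg, D. Levine and W. Pesendorfer. When are nonanonymous players negligible? *J. Economic Theory*, 1998.
- M. Halac, I. Kremer and E. Winter. Monitoring teams. *AEJ: Microeconomics*, 2024.
- S. Hart and D. Schmeidler. Existence of correlated equilibria. *Mathematics of Operations Research*, 1989.
- T. Hatakeyama. Incentives and discrimination: A functional optimization approach. *Economics Letters*, 2026.
- B. Holmström. Moral hazard in teams. *Bell J. Economics*, 1982.
- R. Kannan, L. Lovász and M. Simonovits. Isoperimetric problems for convex bodies and a localization lemma. *Discrete & Computational Geometry*, 1995.
- A. Li and M. Yang. Optimal incentive contract with endogenous monitoring technology. *Theoretical Economics*, 2020.
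- M. Whitmeyer and Z. Zhao. The dividing-the-pie order. arXiv:2612.33092, 2026.
- E. Winter. Incentives and discrimination. *American Economic Review*, 2004.
- J. Wu, H. Xu and F. Yao. Multi-agent learning for iterative dominance elimination: formal barriers and new algorithms. *COLT*, 2022.

## A Notation and proof roadmap

Scale money so that $c=1$. Define the gain in pay from working by

$$g_i(S)=W_i(S\setminus\{i\})-W_i(S\cup\{i\}).$$

It does not depend on the action of $i$. The $\varepsilon$-CCE conditions are

$$\mathbb E[\mathbf 1_{i\in S}(g_i-1)]\le\varepsilon,\qquad \mathbb E[\mathbf 1_{i\notin S}(1-g_i)]\le\varepsilon.\tag{3}$$

In an exact Nash equilibrium, each service's expected pay is at least its probability of working, since shirking yields nonnegative utility. Every reliable mechanism therefore has

$$B\ge(1-\delta)n\ge3n/4.\tag{4}$$

Appendix B proves all upper bounds. Appendix C proves (2). Appendix D proves the following statement.

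**Proposition 4.** *Let $n$ exceed an absolute constant, put $\ell=\log n$, and let $2\le m\le\ell$. Every reliable mechanism of dimension at most $m-1$ has $B\ge n^{1+2/m}/\ell^{O(1)}$. If $m=3$, it also has $B\ge n^2/(\ell^{O(1)}\sqrt{1+L})$.*

These results give each term of the lower bound in Theorem 1:

- The term $n^{1+2/m}$ follows from Proposition 4, or from (4) if $m>\log n$ or $n$ is bounded.
- The term $n^2/(mL)$ follows from (2), because $\log(1+128R)\le128L$.
- For $m=3$ and $L<1$, the term $n^2/\sqrt L$ follows from (2). For $L\ge1$, it follows from Proposition 4, or from (4) if $n$ is bounded.

Appendix E proves the remaining lower bounds in Theorems 2 and 3.

## B Constructions

### B.1 The weighted incentive to work

For $i<j$, write $\Delta=j-i$ and

$$\theta_{ij}=\|\xi_i-\xi_j\|^2+\frac{\Delta}{2N}\min\{1,\Delta/k\}.$$

Call the labels *$\Gamma$-spread*, for $\Gamma\ge1$, if for all $i$ and $x>0$,

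$$\theta_{ij}\ge1/\Gamma\quad(j>i),\qquad \sum_{j>i:\ \theta_{ij}<x}e^{-(j-i)/k}\le\Gamma x.\tag{5}$$

**Lemma 5.** *Suppose the labels are $\Gamma$-spread. For nonempty $S$, let $p_i=\lambda_i/\sum_{j\in S}\lambda_j$. Then $\sum_{i\in S}p_ig_i(S)\ge b/(1024\Gamma)$.*

*Proof.* If $S=\{i\}$, then (1) gives $g_i\ge3b/4$. Otherwise put $\omega_i=p_i/(1-p_i)$. If $i$ switches to work, its share of the blame is redistributed proportionally. By (1),

$$g_i(S)=\frac b4\,\omega_i\sum_{j\in S\setminus\{i\}}p_j\Big(\|\xi_i-\xi_j\|^2+\frac{j-i}N\Big).$$

For $i<j$ we have $\omega_j\le e^{-\Delta/k}\omega_i$. Also $1-e^{-x}\ge\frac12\min\{1,x\}$ for $x\ge0$. Pairing the terms $(i,j)$ and $(j,i)$ gives

$$\sum_{i\in S}p_ig_i\ge\frac b4\,\Sigma,\qquad \Sigma=\sum_{i<j\text{ in }S}\omega_ip_ip_j\theta_{ij}.$$

If the first shirker $i$ has $p_i\ge1/2$, its terms alone give $\Sigma\ge p_i^2/\Gamma\ge1/(4\Gamma)$.

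Otherwise all $p_i<1/2$. Let $\tau_i=\sum_{j\in S,\,j>i}p_j$. By (5), the later shirkers with $\theta_{ij}<\tau_i/(2\Gamma p_i)$ have total probability at most $\tau_i/2$. Hence $\sum_{j>i}p_j\theta_{ij}\ge\tau_i^2/(4\Gamma p_i)$. Since $\omega_i\ge p_i$,

$$\Sigma\ge\frac1{4\Gamma}\sum_{i\in S}p_i\tau_i^2.$$

The shortest initial segment of $S$ with probability at least $1/4$ has probability at most $3/4$. Its members have $\tau_i\ge1/4$, so $\Sigma\ge1/(256\Gamma)$. ∎

### B.2 Labels

**Lemma 6.** *There are $\Gamma$-spread labels with $\Gamma=O(N^{2/m}+k)$ if $m\ge4$, and with $\Gamma=O(N^{2/3}+\sqrt{kN})$ if $m=3$.*

*Proof for $m\ge4$.* Let $M=\max\{k,\lceil N^{D/m}\rceil\}$ and $\zeta=k^{-1/D}/10$. Choose the labels in order. Keep each at distance at least $\zeta$ from the previous $k$ labels, and at least $M^{-1/D}/10$ from the previous $M$. A ball of radius $r$ in our norm has volume at most $(\sqrt{2\pi e}\,r)^D$. The excluded volume is at most $2(0.42)^D<1$, so the choice is always possible.

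If $\Delta\le M$, then $\theta_{ij}\ge M^{-2/D}/100$. If $\Delta>M$, then $\theta_{ij}\ge N^{-2/m}/2$. Since $D\ge2$, the first condition in (5) holds with some $\Gamma_1=O(N^{2/m}+k)$.

Split the indices after $i$ into windows of $k$ consecutive indices. The labels in a window are $\zeta$-separated. If $2\sqrt x<\zeta$, at most one is within $\sqrt x$ of $\xi_i$. Otherwise, comparing volumes bounds their number by

$$\min\{k,(4\sqrt x/\zeta)^D\}=k\min\{1,(1600x)^{D/2}\}\le1600kx.$$

The weights decrease by a factor $e$ per window, so the sum in (5) is at most $2+3200kx$. That sum is empty unless $x>1/\Gamma_1$. Take $\Gamma=2\Gamma_1+3200k$.

*Proof for $m=3$.* Let $\xi_j$ be the fractional part of $j\sqrt2$. Since $|2\Delta^2-p^2|\ge1$ for every integer $p$, we have $|\xi_i-\xi_j|\ge1/(4\Delta)$. Thus

$$\theta_{ij}\ge\begin{cases}\dfrac1{16\Delta^2}+\dfrac{\Delta^2}{2kN}\ge\dfrac1{3\sqrt{kN}},&\Delta\le k,\\[2mm] \dfrac1{16\Delta^2}+\dfrac{\Delta}{2N}\ge\dfrac1{16N^{2/3}},&\Delta>k.\end{cases}$$

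The labels with indices in $[i,i+Y]$ are $1/(4Y)$-separated. So at most $8Y\sqrt x$ indices $j\in(i,i+Y]$ have $\theta_{ij}<x$.

If $x\le k/(2N)$, then $\theta_{ij}<x$ forces $\Delta\le\sqrt{2xkN}$. The sum in (5) is then at most $12x\sqrt{kN}$. If $x>k/(2N)$, the sum is at most

$$\int_0^\infty8Y\sqrt x\,e^{-Y/k}\,\frac{dY}k=8k\sqrt x\le12x\sqrt{kN}.\qquad∎$$

### B.3 Upper bounds in Theorems 1 and 2

Take $k=\lceil N/\max\{1,L\}\rceil$, with $k=1$ if $L=\infty$. Set $b=1024\Gamma(2+e^{N/k}/R)$. Lemma 5 gives, for all $S$,

$$\sum_{i\in S}\lambda_i(g_i(S)-1)\ge\Big(1+\frac{e^{N/k}}R\Big)\sum_{i\in S}\lambda_i\ge\Big(e^{-N/k}+\frac1R\Big)|S|.$$

By (3), the left side has expectation at most $\varepsilon N$. Hence $\mathbb E|S|\le\delta N$, including when $\varepsilon=0$.

If $L\ge1$, then $e^{N/k}/R\le(1+R)/R\le2$. If $L<1$, then $k=N$ and $e^{N/k}/R\le e/L$. Lemma 6 therefore gives

$$b=\begin{cases}O(N^{2/m}+N/L),&m\ge4,\\ O(N^{2/3}+N/\sqrt L+N/L),&m=3.\end{cases}\tag{6}$$

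Now use $\gamma\le n$ groups of size at most $N=\lceil n/\gamma\rceil$, each with $m'$ verdicts. Expected pay in each group is unchanged by the audit and depends only on that group. So the combined mechanism is reliable. It has $\gamma m'$ verdicts and commitment at most $6nb$, with $b$ bounded by (6) for $m'$.

For Theorem 1 with $m\ge3$, let $m_0=\max\{4,\lceil\log n\rceil\}$. If $m\le m_0$, use one group. Otherwise use $m'=m_0$ and $\gamma=\lfloor m/m_0\rfloor$, so that $N^{2/m'}\le e^2$ and $N\le4nm_0/m$. In both cases the commitment is $O(\Psi m_0)$.

For Theorem 2(1), use $m'=4$ and $\gamma=\lfloor m/4\rfloor$. Then $b=O(\sqrt{n/m}+n/(mL))=O(n/(mL))$.

For $m=2$, use the additive workflow. It succeeds with probability $1-|S|/n$ and pays $n(2+\varepsilon/\delta)$ to each service on success. By (3), each service shirks with probability at most $\delta$. Since $\varepsilon/\delta\le1/L$, this gives the upper bounds in Theorems 1 and 2(2).

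### B.4 Upper bound in Theorem 3

Take $N=n$ and the labels of Lemma 6 for $k=1$, so that $\Gamma=O(n^{2/m})$. Set $b=12\Gamma$, and always blame the first shirker. By (1) and (5), $g_i\ge3$ when no earlier service shirks. Otherwise $g_i=0$. Iterated dominance removes shirking in the order $1,\dots,n$.

Consider an $\varepsilon$-Nash equilibrium with shirking probabilities $q_i$. If $q_j\le\varepsilon\le1/(3n)$ for all $j<i$, then $\mathbb Eg_i\ge3(1-n\varepsilon)\ge2$. Condition (3) gives $q_i\le\varepsilon$. By induction, $\mathbb E|S|\le\varepsilon n\le\delta n$. ∎

## C The divergence bound

### C.1 Coordinates

Put $d=m-1$. Let $Z$ be the convex hull of the vectors $W(S)$, viewed within its affine hull. If its dimension is below $d$, take its product with a cube on which payments do not depend. We obtain a convex body $Z\subset\mathbb R^d$, points $z(S)\in Z$, and nonnegative affine functions $w_i$ on $Z$. They satisfy $W_i(S)=w_i(z(S))$ and $\sum_iw_i\le B$.

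Let $\mathbb B$ be the Euclidean unit ball. Every convex body in $\mathbb R^d$ with centroid $0$ has a linear image between $\mathbb B$ and $d\,\mathbb B$ (Kannan et al., 1995, Theorem 4.1). We use two consequences. First, a nonnegative affine function on a convex body in $\mathbb R^d$ is at most $m$ times its value at the centroid. Second, we may assume that $Z$ has centroid $0$ and

$$\tfrac1{2d}\mathbb B\subseteq Z\subseteq\tfrac12\mathbb B.$$

Write $w_i(z)=b_i-\langle v_i,z\rangle$. Then

$$\sum_ib_i\le B,\qquad |v_i|\le2db_i,\qquad g_i(S)=\langle v_i,\,z(S\cup\{i\})-z(S\setminus\{i\})\rangle.$$

### C.2 A certificate of reliability

**Lemma 7.** *For a reliable mechanism, there are a multi-affine map $F:[0,1]^n\to Z$ and numbers $r_i\ge0$, $\kappa_i\in[0,1]$ and $\sigma\ge0$ such that*

$$\sum_ir_is_i\langle v_i,\partial_iF(s)\rangle\ge\sum_i(1+r_i)\kappa_is_i-\sigma\quad\text{for all }s\in[0,1]^n,\tag{7}$$

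$$\sigma+\sum_i(1-\kappa_i)+\varepsilon\sum_ir_i\le\delta n.\tag{8}$$

*Proof.* Maximizing $\mathbb E|S|$ subject to (3) is a feasible linear program of value at most $\delta n$. Duality gives $\mu_i,\nu_i\ge0$ and $\alpha\in\mathbb R$ with $\alpha+\varepsilon\sum_i(\mu_i+\nu_i)\le\delta n$ and

$$|S|\le\alpha+\sum_{i\in S}\mu_i(g_i(S)-1)+\sum_{i\notin S}\nu_i(1-g_i(S))\quad\text{for all }S.$$

Put $r_i=\mu_i+\nu_i$ and $\kappa_i=\mu_i/r_i$, with $\kappa_i=1$ if $r_i=0$. Let the services shirk independently with probabilities $q_i=1-\kappa_i+\kappa_is_i$, and define $F(s)=\mathbb Ez(S)$. Then

$$\langle v_i,\partial_iF\rangle=\kappa_i\mathbb Eg_i,\qquad \mu_iq_i-\nu_i(1-q_i)=r_i\kappa_is_i.$$

Since $g_i$ is independent of the action of $i$, taking expectations in the dual inequality gives (7) with $\sigma=\alpha-\sum_i(1-\kappa_i)$. Setting $s=0$ shows that $\sigma\ge0$. The bound on $\alpha$ is (8). ∎

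From now on put $b=4B/n$ and $I=\{i:b_i\le b,\ r_i\le4R\}$. Each of the two conditions excludes at most $n/4$ services. By (8),

$$\sum_{i\in I}\kappa_i-\sigma\ge n/2-\delta n\ge n/4.\tag{9}$$

### C.3 Proof of inequality (2)

For a convex body $K\subset\mathbb R^d$, let $\operatorname{cone}K=\{\tau(y,1):\tau\ge0,\ y\in K\}\subset\mathbb R^m$. Every vector in a convex cone has nonpositive inner product with every outward normal. So a field with values in the cone has nonpositive outward flux through its boundary.

Extend $w_i$ linearly to $\operatorname{cone}Z$ by $\tilde w_i(\tau(y,1))=\tau w_i(y)$. Define $s_i(x)=e^{-r_i\tilde w_i(x)}$ for $i\in I$, and $s_i=0$ otherwise. The field $G(x)=(F(s(x)),1)$ takes values in the cone. It is smooth and bounded there, with bounded derivatives. By the chain rule and (7),

$$\operatorname{div}G=\sum_ir_is_i\langle v_i,\partial_iF\rangle\ge\sum_{i\in I}(1+r_i)\kappa_is_i-\sigma.$$

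Fix $t>0$. Let $X$ have density on the cone proportional to $\psi(x)=e^{-mb\,x_m/t}$. The divergence theorem for $\psi G$ gives $\mathbb E\operatorname{div}G(X)\le mb/t$.

We can write $X=\tau(y,1)$, where $y$ is uniform on $Z$ and $\tau$ is an independent gamma variable with mean $t/b$. Hence $\mathbb E\tilde w_i(X)=tb_i/b\le t$ for $i\in I$. Jensen's inequality gives $\mathbb Es_i(X)\ge e^{-r_it}$. Consequently

$$f(t)-f'(t)\le\frac{mb}t,\qquad\text{where }f(t)=\sum_{i\in I}\kappa_ie^{-r_it}-\sigma.$$

The function $f$ is nonincreasing, so $f(t)\le mb/t$. In particular $f\le n/16$ at $t=16mb/n$. Wherever $f>n/16$, we have $-f'\le mb/t$. Integrating gives

$$f(t)\le\frac n{16}+mb\,\max\Big\{0,\log\frac{16mb}{nt}\Big\}.\tag{10}$$

This holds for every $\varepsilon\ge0$.

If $\varepsilon>0$, then $|f'|\le4Rn$, and (9) gives $f(1/(64R))\ge3n/16$. With $u=n/(8mb)$, inequality (10) now yields $ue^u\le128R$. Since $e^u-1\le ue^u$, we get $u\le\log(1+128R)$. Finally $B=n^2/(32mu)$, which proves (2). ∎

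## D The cap bound: proof of Proposition 4

We keep the notation of Appendix C. We may assume $mb\le n/(64\ell)$, since otherwise $B\ge n^2/(256\ell^2)$ and we are done. In particular $|v_i|\le2db\le n$ for $i\in I$. Because $m\le\ell$, factors $m^{O(m)}$ are absorbed in $\ell^{O(m)}$. We write $H_K$ for the support function of $K$.

### D.1 Separating the multipliers

By (10), $f(n^{-4})\le n/8$. With (9), this gives

$$\sum_{i\in I}\kappa_i\big(1-e^{-r_i/n^4}\big)\ge n/8.$$

Services with $r_i<n^3$ contribute at most $1$ to this sum. Those with $\kappa_i<1/16$ contribute at most $n/16$. So at least $n/16-1$ members of $I$ have $r_i\ge n^3$ and $\kappa_i\ge1/16$.

Group these services by $\lfloor\log_2r_i\rfloor$, and keep the most populated residue class modulo $\lceil4\log_2n\rceil+1$. We obtain nonempty blocks $I_1,\dots,I_J$, in increasing order of multiplier, containing $\Omega(n/\ell)$ services in total. Since $1\le r_i\le4R$, we have $J\le3+2L$.

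In block $j$, write $r_i=\bar r_j\rho_i$ with $\bar r_j$ a power of two and $\rho_i\in[1,2)$. Then $\bar r_j\ge n^3/2$, and all multipliers in earlier blocks are at most $\bar r_j/n^4$.

Let $s$ be supported on $I_j$ and $s'$ on earlier blocks. Apply (7) to $s+s'$ and divide by $\bar r_j$. Using $|\partial_iF|\le1$, $|v_i|\le n$ and $\sigma\le n$, we get

$$\sum_{i\in I_j}\rho_is_i\langle v_i,\partial_iF(s+s')\rangle\ge\frac1{16}\sum_{i\in I_j}s_i-\frac1n.\tag{11}$$

Let $Z_j$ be the convex hull of all $F(s)$ with $s$ supported on the first $j$ blocks, and let $Z_0=\{F(0)\}$. Taking $s=e_i$ in (11) gives

$$\langle v_i,F(e_i+s')-F(s')\rangle\ge1/64\qquad(i\in I_j).$$

Hence $|v_i|\ge1/64$. With $u_i=v_i/|v_i|$, we also have

$$h_i:=H_{Z_j}(u_i)-H_{Z_{j-1}}(u_i)\in\big[1/(64|v_i|),\,1\big].$$

Both $|v_i|$ and $h_i$ range over $O(\ell)$ dyadic intervals. We can therefore retain subsets $A_j\subseteq I_j$, of total size $\Omega(n/\ell^3)$, on which $|v_i|\in[\beta,2\beta]$ and $h_i\in[h,2h]$. Here

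$$\beta\le2db\le n,\qquad h\le1,\qquad \beta h\ge1/256.\tag{12}$$

The sets $Z_j$ are left unchanged.

### D.2 Caps

Let $K_j=Z_j+\mathbb B$, so that $\operatorname{vol}K_j\le3^d$. For $i\in A_j$, define

$$a_i(y)=\frac{H_{K_j}(u_i)-\langle u_i,y\rangle}h,\qquad Q_i=\{y\in K_j:a_i(y)\le1\}.$$

The cap $Q_i$ contains a height-$h$ cap of a unit ball. That cap contains a right circular cone of height $h$ and base radius $\sqrt h$. Therefore

$$\operatorname{vol}Q_i\ge m^{-O(m)}h^{m/2}.\tag{13}$$

Let $U_j=\bigcup_{i\in A_j}Q_i$. On $K_{j-1}$ we have $a_i\ge h_i/h\ge1$, so $\operatorname{vol}U_j\le\operatorname{vol}K_j-\operatorname{vol}K_{j-1}$. For any $z\in Z_j$, we also have $a_i\ge1$ on $z+(1-h)(K_j-z)$. So $\operatorname{vol}U_j\le dh\operatorname{vol}K_j$. Summing over $j$ gives

$$\sum_j\operatorname{vol}U_j\le3^d\min\{1,Jdh\}.\tag{14}$$

It remains to control the overlap of caps within one block.

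**Lemma 8.** *Let $k\in A_j$ and $A\subseteq A_j$. Suppose $1+a_k\le3m(1+a_i)$ on $K_j$ for every $i\in A$. Then*

$$\sum_{i\in A}\operatorname{vol}Q_i\le\ell^{O(m)}\beta h\operatorname{vol}Q_k.$$

*Proof.* On $\mathcal K=\operatorname{cone}K_j$, define the linear functions $\phi_i(\tau(y,1))=\tau(1+a_i(y))$. Put $V_i=\operatorname{vol}\{x\in\mathcal K:\phi_i(x)\le1\}$. Then

$$V_i=\frac1m\int_{K_j}(1+a_i)^{-m}\,dy=\int_0^\infty\frac{\operatorname{vol}\{y\in K_j:a_i(y)\le t\}}{(1+t)^{m+1}}\,dt.$$

Contracting toward a point where $a_i=0$ bounds the numerator by $(1+t)^d\operatorname{vol}Q_i$. The two expressions thus give

$$\frac{2^{-m}}m\operatorname{vol}Q_i\le V_i\le\operatorname{vol}Q_i.\tag{15}$$

Choose $s'$ supported on earlier blocks so that $F(s')$ maximizes $\langle u_k,\cdot\rangle$ over $Z_{j-1}$. Set

$$s_i(x)=\exp\Big(-\frac{\rho_i|v_i|}\beta\,\phi_i(x)\Big)\quad(i\in A),$$

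with all other coordinates zero. The coefficients $\rho_i|v_i|/\beta$ lie in $[1,4]$. The field

$$G(x)=\big(F(s(x)+s')+u_k,\ 1\big)$$

takes values in $\mathcal K$. By the chain rule and (11),

$$\operatorname{div}G=\frac1{\beta h}\sum_{i\in A}\rho_is_i\langle v_i,\partial_iF\rangle\ge\frac1{\beta h}\Big(\frac1{16}\sum_{i\in A}s_i-\frac1n\Big).$$

Let $T=3m\log(n/h)$, so that $3m\le T=O(\ell^2)$ by (12). We integrate over $\mathcal D=\{x\in\mathcal K:\phi_k(x)\le T\}$, which has volume $T^mV_k$.

On the top face $\phi_k=T$, the hypothesis gives $\phi_i\ge T/(3m)$, and so $s_i\le h/n$. Hence $|F(s+s')-F(s')|\le h$ there. Since $a_k(F(s')+u_k)=h_k/h\le2$, we obtain $\phi_k(G)\le4$ on that face. The flux through it is therefore at most

$$4\,\frac{d}{dT}(T^mV_k)=4mT^{m-1}V_k.$$

The remaining flux is nonpositive.

Finally, $\mathcal D$ contains $\{x\in\mathcal K:\phi_i(x)\le1\}$, so $\int_{\mathcal D}s_i\ge e^{-4}V_i$. The divergence theorem gives

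$$\frac{e^{-4}}{16}\sum_{i\in A}V_i\le\Big(4m\beta hT^{m-1}+\frac{T^m}n\Big)V_k.$$

The lemma follows from (12) and (15). ∎

### D.3 Covering the caps

Fix $j$. Let $y_i$ be the centroid of $Q_i$, and put $Q_i'=\frac12(Q_i+y_i)\subseteq Q_i$. Choose a maximal subfamily of pairwise disjoint sets $Q_k'$, $k\in A_j$. Assign each $i\in A_j$ to a chosen $k$ with $Q_i'\cap Q_k'\ne\varnothing$.

We check the hypothesis of Lemma 8 for such a pair. A common point has the form $(y_i+y')/2$ with $y'\in Q_i$, and $a_k\le1$ there. Since $a_k(y')\ge0$, we get $a_k(y_i)\le2$. The centroid bound from Appendix C.1 gives $a_k\le2m$ on $Q_i$.

Take $p_0\in K_j$ with $a_i(p_0)=0$. For any $p\in K_j$, the point $p_0+(p-p_0)/(1+a_i(p))$ lies in $Q_i$. At that point $a_k$ is at least $a_k(p)/(1+a_i(p))$. Hence $a_k(p)\le2m(1+a_i(p))$, and so $1+a_k\le3m(1+a_i)$ on $K_j$.

Apply Lemma 8 to each chosen $k$. The disjoint sets $Q'_k\subseteq U_j$ have volume $2^{-d}\operatorname{vol}Q_k$, so

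$$\sum_{i\in A_j}\operatorname{vol}Q_i\le\ell^{O(m)}\beta h\operatorname{vol}U_j.$$

Sum over $j$, and use (13), (14) and $\sum_j|A_j|=\Omega(n/\ell^3)$. This gives

$$n\le\ell^{O(m)}\,\beta\,h^{1-m/2}\min\{1,Jh\}.\tag{16}$$

Since $m\ge2$ and $h\ge1/(256\beta)$, we get $n\le\ell^{O(m)}\beta^{m/2}$. That is, $\beta\ge n^{2/m}/\ell^{O(1)}$.

When $m=3$, use $\min\{1,Jh\}\le\sqrt{Jh}$ in (16). This gives $\beta\ge n/(\ell^{O(1)}\sqrt J)$, where $J\le3+2L$.

Both claims now follow from $B=nb/4\ge n\beta/(8d)$. ∎

## E Two verdicts and iterated dominance

We use the coordinates of Appendix C.1.

**Lower bound in Theorem 2(2).** Inequality (2) gives $B=\Omega(n^2\varepsilon/\delta)$, so it remains to show $B=\Omega(n^2)$. Here $d=1$ and $Z\subseteq[-\frac12,\frac12]$.

Let the services with $v_i=0$ shirk. Split the others into teams $T_+$ and $T_-$ by the sign of $v_i$. Consider the two-player game in which each team chooses its members' actions and receives

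$$\mp z(S)-\sum_{i\in T_\pm\setminus S}1/|v_i|.$$

A change in one member's action changes that member's utility by $|v_i|$ times the change in its team's payoff. So a mixed Nash equilibrium of the team game is an exact CCE of the original game.

Let $x_i$ be the probability that $i$ works in it. Neither team gains by shirking entirely, so $\sum_{v_i\ne0}x_i/|v_i|\le2$. By reliability and Cauchy–Schwarz,

$$(1-\delta)^2n^2\le\Big(\sum_ix_i\Big)^2\le2\sum_i|v_i|\le4B.\qquad∎$$

**Lower bound in Theorem 3.** Number the services in the order in which shirking is eliminated. Then $g_i(S)>1$ whenever $S\subseteq\{i,\dots,n\}$. Let

$$Y_i=\operatorname{conv}\{z(S):S\subseteq\{i,\dots,n\}\},\qquad 1\le i\le n+1.$$

In direction $v_i/|v_i|$, the support function of $Y_i$ exceeds that of $Y_{i+1}$ by at least $1/|v_i|$.

At least $n/2$ services have $|v_i|\le4dB/n$. For each of them, $Y_i+\mathbb B$ has a cap of depth $h=n/(4dB)\le1$ that lies outside the interior of $Y_{i+1}+\mathbb B$. These caps have disjoint interiors and lie in $\frac32\mathbb B$. Estimate (13) gives

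$$\frac n2\,m^{-O(m)}h^{m/2}\le3^d.$$

For fixed $m$, this is $B=\Omega(n^{1+2/m})$. ∎
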